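# Randomized Almost Linear Time Matching of Regular Restricted Ordered Graph Patterns with Boundedly Many Ports

Claude

*Autonomous unpublished manuscript*

**Abstract.** An ordered graph has a cyclic order of the edges at each vertex. An ordered graph pattern also has variables, for which ordered graphs may be substituted. Hino, Suzuki, Uchida and Itokawa solved the membership problem in cubic time for restricted patterns, in which no two variables share a port. We consider restricted patterns that are regular, meaning that no variable label is repeated, and that have at most $p$ ports in total. For every fixed $p$ and $\varepsilon>0$, we give a randomized algorithm that solves their membership problem in $O(n^{1+\varepsilon})$ time on inputs of size $n$. The size, degree, genus and treewidth of both the pattern and the graph are arbitrary.

## 1 Introduction

In documents, drawings and geographic maps, the edges that meet at a vertex come in a definite order. Jiang and Bunke [10] studied graphs with such orders under the name of ordered graphs. Hino et al. [8] added structural variables and asked whether a given pattern $g$ generates a given ordered graph $G$. For restricted patterns they solved this membership problem in $O(|V(g)|\cdot\|\mathcal L(G)\|^2)$ time, where $\|\mathcal L(G)\|$ is the total length of the ordering-lists of $G$. Inductive inference of ordered graph patterns was studied in [9].

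The algorithm of [8] tries every position for one edge of the pattern and starts a new traversal from each. So does the quadratic algorithm for submap isomorphism [7]. Nearly linear matching algorithms exist for strings and ordered trees [5], but they rely on the absence of cycles. For general ordered graphs we know of no published strongly subquadratic algorithm, even for patterns without variables. That case is the isomorphism problem for oriented maps. Brodnik et al. [4] solved it in $O(n^2/\log n)$ time, and Kawarabayashi et al. [11] conjectured that map isomorphism has no $O(n^{2-\varepsilon})$ time algorithm.

In this paper, we give a randomized $O(n^{1+\varepsilon})$ time matching algorithm for regular restricted patterns with any fixed number of ports. Isomorphism is the case of no ports. The main difficulty comes from the ports, since a walk that reaches one may enter a part of $G$ about which the pattern says nothing. We overcome it with three results.

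1. A part of the pattern with a small boundary can either be cut into much smaller such parts, or be located directly through a rigid cut (Lemma 6).
2. If many positions fail on a part that is far from the ports, then one cheap test refutes many of them together (Lemma 7). This follows from an entropy inequality, which replaces the periodicity arguments used for strings.
3. A pattern that fills almost all of $G$ can either be split, or be matched through an isomorphism problem with a bounded number of wildcard labels (Lemma 8).

We borrow several ideas. Eliminating positions by witnesses goes back to Vishkin [16], and distinguishing words are used in [4]. We use Marx's important cuts [12] and the cut labels of Pritchard and Thurimella [13]. Our compressed walks play the role of shallow Schreier trees [1], and their construction is in the spirit of derandomized squaring [14]. Entropy increments are a standard tool for random walks [2], and fault-tolerant spanners [3] rest on a related counting principle.

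## 2 Preliminaries

An **ordered graph** is a finite connected edge-labelled multigraph in which each vertex has a cyclic *ordering-list* of its *darts* (edge ends). Dart labels record the edge label, its direction, and whether it is merely an ordering-edge in the sense of [8]. Isomorphisms are bijections of darts that preserve labels, edges and ordering-lists.

An **ordered graph pattern** is an ordered graph together with *variables*. A variable is a labelled list of at least two distinct vertices, its *ports*, and it occupies one position in the ordering-list of each port. As in [8], the edges alone connect the pattern. To substitute for a variable, we take an ordered graph with a chosen dart at each of the same number of distinct vertices. We identify these vertices with the ports and insert their ordering-lists, starting at the chosen darts, in place of the variable. A pattern $g$ *matches* $G$ if some substitution turns $g$ into a graph isomorphic to $G$. A pattern is **restricted** if no two variables share a port, and **regular** if its variable labels are distinct.

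An **automaton** is a finite connected set of *nodes* with four partial injections $s_1,\dots,s_4$. The *letters* are the $s_i^{\pm1}$, and words act on the right. A *slot* is a pair $(x,s)$ of a node and a letter. If $xs$ is defined, then $(x,s)$ and $(xs,s^{-1})$ form a *wire*. Otherwise the slot is *free*. An automaton without free slots is *closed*.

For a set $X$ of nodes, let $\partial X$ be the set of slots $(x,s)$ with $x\in X$ for which $xs$ is undefined or outside $X$. The nodes of these slots are the *border nodes* of $X$. The function $\lambda(X)=|\partial X|$ is submodular. A **$c$-piece** is a connected set $X$ with $\lambda(X)\le c$. It is itself an automaton.

A *homomorphism* is a map $h$ with $h(xs)=h(x)s$ whenever $xs$ is defined. It is determined by the image of one node, and we represent it by that image. An **embedding** into a closed automaton is an injective homomorphism under which every free slot leads outside the image. Embeddings preserve $\lambda$.

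We turn $g$ and $G$ into automata $A$ and $\Gamma$ whose nodes include the darts. The letter $s_1$ moves to the next dart of an ordering-list, and is undefined if a variable comes next. The letter $s_2$ reverses a dart. To encode an $\ell$-bit label, $s_3$ cycles through the dart and $\ell$ new nodes, and $s_4$ swaps the $i$-th new node with a further new node if bit $i$ is 1. In all other cases a letter fixes a node. Thus $\Gamma$ is closed, $A$ has two free slots per port, and sizes grow by a logarithmic factor. Inputs without edges are trivial, and we exclude them.

**Lemma 1.** *A regular restricted pattern $g$ matches $G$ if and only if there is an embedding $h:A\to\Gamma$ such that*

*(a) darts at different ports are mapped to different vertices of $G$, and*

*(b) two free slots lead into the same component of $\Gamma\setminus h(A)$ exactly when they belong to the same variable.*

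*Proof.* A match gives such an embedding, because opening one ordering-list at each port leaves the darts of a substituted graph connected.

Conversely, $h$ maps the list of a non-port onto a whole list, and the darts of a port onto an interval of a list. By (a), the rest of that list is a nonempty interval without image darts. Every component of $\Gamma\setminus h(A)$ is reached by a free slot. By (b), these components are the graphs to be substituted, one for each variable. ∎

Fix $p$ and $0<\varepsilon<1$, and put
$$n=|\Gamma|,\qquad t=n^{\varepsilon/8},\qquad k=\max(2p,8).$$
Then $\lambda(A)\le k$. All constants may depend on $p$ and $\varepsilon$. We assume that $|A|\le n$ and that $n$ exceeds a suitable constant. Randomized statements hold *with high probability* (w.h.p.), that is, except with probability $n^{-d}$ for any prescribed constant $d$. Logarithms are binary.

Number the nodes of an automaton in a preorder of a spanning tree. Subtrees are intervals, so a set joined to the remaining nodes by at most $c$ wires is a union of at most $c+1$ intervals. The **$\sigma$-net** consists of every $\lceil\sigma\rceil$-th node. If such a set avoids the $\sigma$-net, it has fewer than $(c+1)\sigma$ nodes.

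**Lemma 2.** *Let $c$ be a constant. After $n^{1+o(1)}$ preprocessing, w.h.p. the following holds for all sets $F$ of at most $c$ wires. The components of $\Gamma-F$ can be computed, as unions of intervals, in $n^{o(1)}$ time.*

*Proof.* Following [13], give each non-tree wire $O(\log n)$ random bits. Give each tree wire the exclusive or of the non-tree wires whose fundamental cycles contain it. The exclusive or over a set of wires is zero if the set is a cut, that is, the set of all wires leaving some node set. Otherwise it is uniformly random. So w.h.p. this recognizes all cuts of size at most $c$.

We test all subsets of $F$. The side of a node in a cut is the parity of the number of tree wires of the cut above it. The components are the classes of the common refinement of these cuts. ∎

Let $\Sigma$ and $T$ be disjoint sets of *sources* and *terminals*. Consider the sets that contain $\Sigma$, avoid $T$, and have a source in each component. Such a set $X$ is **important** if every larger such set $X'\supsetneq X$ has $\lambda(X')>\lambda(X)$. Free slots count as wires to an extra terminal. There are at most $4^c$ important sets with $\lambda\le c$, and for constant $c$ they can be listed in linear time [6, Section 8.2]. We need a local version.

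**Lemma 3.** *For every $c$ there is a constant $C(c)$ with the following property, in both $A$ and $\Gamma$. After $O(n\log n)$ preprocessing, given a node $x$ and $\tau\ge1$, we can list in $O(\tau)$ time at most $C(c)$ $c$-pieces containing $x$. Every $c$-piece $X\ni x$ with $|X|\le\tau$ lies in a listed piece $X'$ with $\lambda(X')\le\lambda(X)$. The union $\mathrm{env}(x,c,\tau)$ of the list has $\lambda\le C(c)$ and size at most $C(c)\tau$.*

*Proof.* Round $\tau$ up to a power of two. Degrees are at most 8, so a connected set with at least $m$ nodes splits along a spanning tree into connected sets of sizes between $m$ and $9m$. Use this twice. Split the automaton into *blocks* of size $O(\tau)$, each of which splits into at least $c+1$ connected parts larger than $\tau$. For $0\le i\le c$, let $T_i$ contain one node from part $i$ of each block. If the automaton is too small for this, it has $O(\tau)$ nodes, and we take $T_i=\emptyset$.

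Each part that $X$ meets contains a wire leaving $X$. So $X$ avoids some $T_i$, and lies in a set $X'$ that is important for $\{x\}$ and $T_i$, with $\lambda(X')\le\lambda(X)$. A $c$-piece avoiding $T_i$ contains no whole block, so it meets at most $c$ blocks and has size $O(\tau)$.

It remains to run the branching algorithm of [6] locally. It has depth $O(c)$, and it outputs at most $4^c$ sets avoiding the terminals, including all important ones. Each call finds at most $c+1$ augmenting paths and then the nodes that cannot reach a terminal in the residual graph. It then branches on a saturated wire.

Call a block *touched* if it contains $x$ or has met an augmenting path on the current branch. Every node of an untouched block can reach a terminal inside that block. Each search can therefore be finished inside the first untouched block that it enters. Only $O(c^2)$ blocks are touched on a branch, and all work takes place in them. ∎

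Next we construct compressed words that move quickly through an automaton. A *straight-line program* defines words as products of letters, earlier words and their inverses. A *lazy step* from a list of words picks a uniformly random entry and raises it to the power $1$, $-1$ or $0$, with probabilities $1/4$, $1/4$ and $1/2$.

**Lemma 4.** *In $n^{o(1)}$ time we can draw a straight-line program, with a distinguished list $\Omega$ of its words, that has the following property w.h.p. for any fixed closed automaton with at most $N=n^3$ nodes. From every node, $O(\log n)$ lazy steps from $\Omega$ lead to a distribution within total variation distance $N^{-2}$ of uniform.*

*Proof.* We work with real functions of sum zero on the nodes. For a word $w$ and a list $S$, put
$$(P_wf)(x)=f(xw),\qquad \Delta_w=(I-P_w)^{\mathsf T}(I-P_w),\qquad L_S=\frac1{|S|}\sum_{w\in S}\Delta_w .$$
Call the least eigenvalue of $L_S$ the *gap* of $S$. Let $r=2^{\lceil\sqrt{\log N}\rceil}$ and $\mu=\lceil\log N\rceil$. Start with $r$ copies of each letter. By connectivity, this list has gap $\Omega(N^{-2})$.

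Given $S$, let $w$ be a product of $r$ lazy steps. Then
$$\Lambda:=\mathbb E\,\Delta_w=2I-2(I-L_S/4)^r .$$
An eigenvalue $\xi$ of $L_S$ gives an eigenvalue of $\Lambda$ that is at least $\min(1,r\xi/4)$.

Call $w$ *good* if no entry of $S$ was picked more than $\mu$ times. Since $|S|\ge r$, this fails with probability at most $r/\mu!=N^{-\omega(1)}$. For good $w$, the triangle and Cauchy–Schwarz inequalities give $\Delta_w\preceq r\mu|S|L_S$. Write $f=f_1+f_2$, where $f_1$ belongs to the eigenvalues of $L_S$ below $4/r$ and $f_2$ to the others. Then
$$f^{\mathsf T}\Delta_wf\le 2r\mu|S|\,f_1^{\mathsf T}L_Sf_1+8\|f_2\|^2\le 8\mu|S|\,f^{\mathsf T}\Lambda f .$$

Let $M=\Lambda^{-1/2}\Delta_w\Lambda^{-1/2}$ for good $w$, and $M=0$ otherwise. Then $0\preceq M\preceq RI$ with $R=8\mu|S|$, and $\mathbb EM\succeq I/2$. By the matrix Chernoff bound [15], the average of $K$ independent copies is $\succeq I/4$ except with probability $Ne^{-K/(16R)}$. So w.h.p. a list $S'$ of $O(|S|\log^2N)$ independent products satisfies
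$$\mathrm{gap}(S')\ge\tfrac14\min\bigl(1,\ r\cdot\mathrm{gap}(S)/4\bigr).$$
After $O(\sqrt{\log N})$ repetitions the gap is at least $1/4$, which gives the mixing bound. The program has size $r^2(\log N)^{O(\sqrt{\log N})}=n^{o(1)}$. ∎

The letters, the words of the program and their inverses are called **hops**. A word is **short** if it is given as a product of $n^{o(1)}$ hops. We never cancel letters. Every prefix of a short word is short.

For a node set $X$, we can tabulate in $|X|n^{o(1)}$ time where each hop leads from each node and whether its path stays in $X$. We can then follow a short word, or find its first exit from $X$, in $n^{o(1)}$ time.

Let $P\subseteq A$ be a $c$-piece with a root $a_P$, chosen independently of the program. W.h.p. every $x\in P$ is reached from $a_P$ by a short word $\omega^P_x$ whose path stays in $P$. For closed $P$ this is Lemma 4. Otherwise, complete the partial injections of $P$ to permutations. Lemma 4 gives a short word from $x$ to a border node, and we stop it at the first border node it meets. The graph of hops staying in $P$ is connected, and all its nodes are within distance $n^{o(1)}$ of at most $c$ border nodes. So its diameter is $n^{o(1)}$, and breadth-first search finds the words.

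For $y\in\Gamma$, consider the map $f(x)=y\,\omega^P_x$. It is the only possible homomorphism with $a_P\mapsto y$. We say that $f$ passes the **region test** if there is a connected set $Q\ni y$ with $|Q|=|P|$ such that $(x,s)\mapsto(f(x),s)$ is a bijection $\partial P\to\partial Q$. By Lemma 2 the test takes $n^{o(1)}$ time.

Every embedding passes the test. Conversely, a homomorphism that passes is an embedding. Indeed, $|f^{-1}(\cdot)|$ takes the same value at both ends of each wire inside $Q$. It is therefore a positive constant on $Q$, and $|Q|=|P|$ forces this constant to be 1.

**Lemma 5.** *Let $A'$ and $\Gamma'$ be closed automata with equally many nodes, at most $O(n)$. Let their nodes be labelled, apart from $O(1)$ wildcard nodes of $A'$. W.h.p., all isomorphisms preserving the labels of the non-wildcards can be listed in $n^{1+o(1)}$ time.*

*Proof.* Fix $a\in A'$. For $y\in\Gamma'$, the component of $(a,y)$ in $A'\times\Gamma'$ has the same number $d_y$ of nodes over each node of $A'$. Ignoring labels, an isomorphism with $a\mapsto y$ exists exactly when $d_y=1$.

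Take $O(\log n)$ lazy steps from $a$, and return to $a$ by a short word that depends only on the node reached. By Lemma 4 for that component, the resulting word fixes $y$ with probability at most $2/3$ if $d_y\ge2$. It always fixes $y$ if $d_y=1$. So $O(\log n)$ such words identify all unlabelled isomorphisms.

Regard the labels as functions $\ell_A$ and $\ell_\Gamma$ into a sufficiently large prime field, with $\ell_A=0$ on wildcards. Put
$$\Phi=\prod_{i=1}^{O(\log n)}\Bigl(I+\sum_{w\in\Omega^{\pm1}}z_{i,w}P_w\Bigr).$$
Then $(\Phi\ell_A)(a)=\sum_xW_x\ell_A(x)$, where the $W_x$ are nonzero polynomials in the $z_{i,w}$, no two sharing a monomial. For an isomorphism $h$ we have $(\Phi\ell_\Gamma)(h(a))=\sum_xW_x\ell_\Gamma(h(x))$. After the wildcard terms are subtracted, the two polynomials agree exactly when $h$ preserves the other labels.

Their degree is $O(\log n)$, so random values of the $z_{i,w}$ test this w.h.p. For these values, all $W_x$ and all entries of $\Phi\ell_\Gamma$ take $n^{1+o(1)}$ time to compute. ∎

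## 3 Almost Linear Time Pattern Matching Algorithm

Lemma 5 settles the case in which $A$ is closed, so we assume that $A$ has a free slot. For $v\in\Gamma$ and a piece $P\subseteq A$, put
$$h_v(x)=v\,\omega^A_x\quad(x\in A),\qquad h^P_v(x)=h_v(a_P)\,\omega^P_x\quad(x\in P).$$
We call $v$ a **candidate**. It is **true** if $h_v$ is an embedding of $A$. It is **wrong on $P$** if $h^P_v$ is not a homomorphism.

We first show that a piece which resists being cut has few possible positions.

**Lemma 6.** *For constants $b\ge1$ and $\gamma>0$ there is a constant $c$ with the following property. Given a $b$-piece $B\subseteq A$ with $|B|\le(1-\gamma)n$, in $n^{1+o(1)}t^5$ time we can either list all embeddings of $B$ into $\Gamma$, or partition $B$ into $O(t^2)$ $c$-pieces of size at most $|B|/t$.*

*Proof.* If $|B|\le t^3$, we try every image of one node. Otherwise we refine a partition, starting from $\{B\}$. Each part $P$ has a *depth* $i$ and is a component of
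$$Y\setminus(Y_1\cup\dots\cup Y_i)$$
for some subsets $Y,Y_1,\dots,Y_i$ of $B$ with $\lambda\le b$. Hence $\lambda(P)\le(i+1)b$.

Take a part $P$ larger than $|B|/t$, and put
$$q=t^{1/((i+2)b)},\qquad\sigma=|P|/q .$$
Let $N_P$ be the $\sigma$-net of $P$. For each $F\subseteq N_P$ with $|F|\le b+1$, consider the sets between $N_P\setminus F$ and $Y$ that minimize $\lambda$. By submodularity they have a least member $Y_F$, and $\lambda(Y_F)\le b$. There are $O(t)$ sets $F$, and each $Y_F$ is found by a flow computation in $O(|B|)$ time. The set $P\setminus Y_F$ consists of at most $b+1$ intervals of $P$ and contains at most $b+1$ net nodes. So it has size $O(\sigma)$.

*Case 1: $|P\setminus Y_F|\ge\sigma/2$ for some $F$.* Replace $P$ by the components of $P\cap Y_F$ and of $P\setminus Y_F$. The former keep depth $i$, with $Y_F$ in place of $Y$. The latter get depth $i+1$, with $Y_{i+1}=Y_F$.

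Passing from depth $i$ to depth $i+1$ divides the size by $\Omega(t^{1/((i+2)b)})$. Since the harmonic series diverges, there is a constant $D$ with $\sum_{i<D}1/(i+2)\ge2b$. Parts of depth $D$ have size $O(|B|/t^2)$ and are never split. We may therefore take $c=(D+1)b$.

The sets $P\setminus Y_F$ removed at any one depth are disjoint, and each has at least $|B|/(2t^2)$ nodes. So there are $O(t^2)$ splits, each creating $O(1)$ parts. If Case 1 always applies, we obtain the partition in $O(t^3|B|)$ time.

*Case 2: $|P\setminus Y_F|<\sigma/2$ for all $F$.* Choose $Y^*$ among the $Y_F$ with least $\lambda$, and then with least size. We claim that
$$\text{no }Y'\subsetneq Y^*\text{ has both }\lambda(Y')\le\lambda(Y^*)\text{ and }|P\setminus Y'|<\sigma. \tag{1}$$
Such a $Y'$ would miss a set $F'$ of at most $b+1$ nodes of $N_P$. Then $\lambda(Y_{F'})\le\lambda(Y')\le\lambda(Y^*)$. Equality must hold, so $Y_{F'}\subseteq Y'\subsetneq Y^*$, contrary to the choice of $Y^*$.

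We use (1) to find every embedding $h$ of $B$. Put $P'=P\cap Y^*$ and $e=(i+2)b\ge\lambda(P')$. Let $N$ be the $\sigma/(2(e+b+1))$-net of $\Gamma$. The set $T=N\cap h(P')$ is nonempty. We enumerate all possibilities for the following three objects.

- **A node $y\in T$.** There are $|N|=O(nt^2/|B|)$ choices.
- **The set $T$.** It lies in $N\cap\mathrm{env}(y,e,|P|)$, which has $O(q)$ nodes, and it is a union of at most $e+1$ intervals of that set. There are $O(q^{2e+2})=O(t^3)$ choices.
- **A node $o\notin h(B)$.** The $\gamma n/(b+1)$-net contains one, so there are $O(1)$ choices.

Let $\Sigma$ consist of $o$ and all nodes outside $\mathrm{env}(y,b,|B|)$. It is disjoint from $h(B)$. Put $W=\Gamma\setminus h(Y^*)$, and let $X$ be the union of the components of $W$ that meet $\Sigma$. We show that $X$ is important for $\Sigma$ and $T$.

Let $X'$ be any set minimizing $\lambda$ among the supersets of $X$ that avoid $T$. The set $X'\cap W$ is also such a superset, so
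$$\lambda(X'\cup W)\le\lambda(W)+\lambda(X')-\lambda(X'\cap W)\le\lambda(W).$$
Thus $Y''=h(Y^*)\setminus X'$ has $\lambda(Y'')\le\lambda(Y^*)$ and contains $T$. The set $h(P')\setminus Y''$ avoids $N$ and has $\lambda\le e+b$, so it has fewer than $\sigma/2$ nodes. By (1), $Y''=h(Y^*)$, that is, $X'\subseteq W$.

Since $X$ is a union of components of $W$, we get $\lambda(X')\ge\lambda(X)$. Hence $X$ is itself a minimizer. Every minimizer lies in $W$, so a minimizer with a source in each component equals $X$. This proves that $X$ is important.

For each choice we contract $\Sigma$ and list the important sets with $\lambda\le b$, in $O(|B|)$ time. Some wire leaves $X$, and it ends at the image of one of the at most $b$ border nodes of $Y^*$. This leaves $O(1)$ possibilities for $h$, each of which is checked in $O(|B|)$ time. The total is $O(nt^5)$. ∎

Next we treat pieces that are far from the ports. Put $j=\lceil16/\varepsilon\rceil$, so that $n^{2/j}\le t$. Given a constant $c\ge1$, define
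$$c_0=c,\qquad c_{i+1}=c_i\,C(c_i)+k,\qquad c^*=c_{2j}.$$
A $c$-piece $P\subseteq A$ is **buffered** if no $c^*$-piece of size at most $c^*|P|$ contains both $P$ and a border node of $A$.

**Lemma 7.** *Let $P$ be a buffered $c$-piece, $S$ a set of candidates, and $0<\eta<1$. In $n^{1+o(1)}t^3/\eta$ time we can delete candidates from $S$ so that, w.h.p., no true candidate is deleted and at most $\eta|S|$ of the remaining ones are wrong on $P$. Here $|S|$ is the original size.*

*Proof.* Write $f_v=h^P_v$ and $\omega_x=\omega^P_x$. Delete the candidates for which $f_v$ fails the region test. Each other candidate has a region $Q_v$, which contains a node $y_0$ of the $|P|/(c+1)$-net. Group the candidates by the first such node. There are $O(n/|P|)$ groups. It therefore suffices to treat one group, again called $S$, in $|P|n^{o(1)}t^3/\eta$ time.

*Step 1: the tests.* Put $E_0=P$, and for $1\le i\le2j$ put
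$$E_i=\begin{cases}\mathrm{env}(y_0,c_{i-1},c_{i-1}|P|)\subseteq\Gamma&\text{for odd }i,\\ \mathrm{env}(a_P,c_{i-1},c_{i-1}|P|)\subseteq A&\text{for even }i.\end{cases}$$
For $i\ge1$ we have $\lambda(E_i)\le c_i-k$ and $|E_i|\le c_i|P|$. Every $Q_v$ lies in $E_1$. Since $v\mapsto f_v(a_P)$ is injective, $|S|\le|E_1|=O(|P|)$.

Let $v\in S$ be true, and write $h=h_v$. For even $i<2j$, Lemma 3 gives $h(E_i)\subseteq E_{i+1}$. For odd $i$, let $X$ be the component of $h^{-1}(E_i)$ containing $P$. It is a $c_i$-piece of size at most $c_i|P|$, so $X\subseteq E_{i+1}$. As $P$ is buffered, $X$ has no border node of $A$. Since $E_i$ is connected, it follows that $E_i=h(X)\subseteq h(E_{i+1})$.

Let $\pi$ be a pair of short words. Its *state* $\mathrm{st}_i(z,\pi)$ is $\bot$ unless both paths from $z$ lie in $E_i$. Otherwise the state is "equal" or "different", according to their endpoints.

An *incidence* $(x,v)\in P\times S$ joins $x$ and $f_v(x)$. Suppose that $\mathrm{st}_i(z,\pi)\ne\bot$. An incidence joining $z$ to $z'$ *violates* $(i,z,\pi)$ if
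$$\mathrm{st}_{i+1}(z',\pi)\ne\mathrm{st}_i(z,\pi).$$
By the inclusions above, incidences of true candidates never violate anything.

The **test** $(i,z,\pi)$ deletes every candidate with a violating incidence at $z$. It takes $|P|n^{o(1)}$ time. For $z\in P$ we scan $S$. For $z\in\Gamma$ we scan all $x\in P$, since $x$ and $z$ determine $v$ through an inverse word.

*Step 2: witnesses.* We first apply two simple filters, which every true candidate passes.

- For $O(\log n)$ random nodes $y\in E_1$, delete each $v$ with $y\in Q_v\setminus f_v(P)$.
- Call $(x,v)$ *safe* if, for every border node $x'$ of $P$, the path of $\omega_x^{-1}\omega_{x'}$ from $f_v(x)$ lies in $E_1$. For $O(\log n)$ random nodes $x\in P$, delete each $v$ for which $(x,v)$ is unsafe.

W.h.p., each remaining $v$ has $|Q_v\cap f_v(P)|\ge0.9|P|$ and at most $0.1|P|$ unsafe incidences. For each node of $Q_v$ that has a safe incidence of $v$, select the first one. At least $0.8|P|$ incidences of $v$ are selected, and no two of them share an endpoint.

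Let $W$ be the set of remaining candidates that are wrong on $P$. Let $H$ be the bipartite multigraph between $P$ and $E_1$ formed by their selected incidences. It has $|H|\ge0.8|P||W|$ edges.

Every edge $e=(x,v)$ of $H$ has a *witness*. This is a pair $\pi(e)$ of short words such that $\mathrm{st}_0(x,\pi(e))$ and $\mathrm{st}_1(f_v(x),\pi(e))$ are distinct and neither is $\bot$. To find it, take a wire $(u,s)$ of $P$ that $f_v$ does not respect, and consider
$$\omega_x^{-1}\omega_us\qquad\text{and}\qquad\omega_x^{-1}\omega_{us}.$$
From $x$, these words stay in $P$ and have the same endpoint. From $f_v(x)$, they have different endpoints. If both stay in $Q_v$, they form a witness.

Otherwise one of them leaves $Q_v$. Let $w$ be its prefix before the first exit. The exit uses a slot $(f_v(x'),s')$ with $(x',s')\in\partial P$. Read from $x$, the same word stays in $P$, so $xw\ne x'$. The pair $(w,\ \omega_x^{-1}\omega_{x'})$ then has different endpoints from $x$ and equal endpoints from $f_v(x)$. By safety it is a witness.

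For one candidate, we can decide whether it is wrong, select its incidences and find a witness in $|P|n^{o(1)}$ time.

*Step 3: one round.* Choose a uniformly random edge $e$ of $H$, with ends $Z_0\in P$ and $Z_1\in E_1$. Continue a simple random walk $Z_2,\dots,Z_{2j}$ in $H$. Independently, choose a uniformly random edge $e'$ at $Z_0$. At each $Z_i$ with $i<2j$, run the tests for $\pi(e)$ and for $\pi(e')$ whenever the state is not $\bot$. The deletions take effect at the end of the round.

We show that the round deletes many members of $W$. The sequence $X_i=Z_{2i}$ is a stationary Markov chain on $P$. Writing $\mathrm{Ent}$ for Shannon entropy and $I$ for mutual information, we have
$$I(X_1;X_i\mid X_0)=\mathrm{Ent}(X_i\mid X_0)-\mathrm{Ent}(X_{i-1}\mid X_0).$$
These terms sum to at most $\log n$ over $1\le i\le j$. Also, $X_i$ depends on $e$ only through $X_1$. So for some $i$,
$$I(e;X_i\mid X_0)\le(\log n)/j. \tag{2}$$

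For an edge $d=(x,v)$, let $\mathcal O(d)$ be the event
$$\mathrm{st}_{2i}(X_i,\pi(d))=\mathrm{st}_1(f_v(x),\pi(d)).$$
Put $\alpha=\Pr[\mathcal O(e)]$ and $\beta=\Pr[\mathcal O(e')]$. If no step after $Z_1$ is a violation for $\pi(e)$, then $\mathcal O(e)$ holds. If no step after $Z_0$ is a violation for $\pi(e')$, then $\mathcal O(e')$ fails.

The left side of (2) is the relative entropy of the law of $(X_0,e,X_i)$ with respect to the law of $(X_0,e',X_i)$. Restricting to the event $\mathcal O$ gives
$$\alpha\log(1/\beta)-1\le(\log n)/j .$$
Hence either $\alpha<1/2$ or $\beta\ge n^{-2/j}/4$. In both cases there is an index $\ell<2j$, and one of the two witnesses, for which the step out of $Z_\ell$ is a violation with probability at least
$$\delta:=\frac1{8jt}.$$
If the witness is $\pi(e)$, then $\ell\ge1$. So in both cases, given the witness and the walk up to $Z_\ell$, this step is a uniformly random edge at $Z_\ell$.

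We sample each edge by rejection from the incidences at the current node. By stationarity, the expected number of trials per step is at most $|P||S|/|H|$. This is at most $2/\eta$ as long as $|W|\ge\eta|S|$. We stop the round after $O(1/(\eta\delta))$ trials, keeping the results of the tests already run. By Markov's inequality, we stop early with probability at most $\delta/4$.

The probability that $Z_\ell$ has degree below $\delta|H|/(2|E_1|)$ is at most $\delta/2$. Edges at one node belong to distinct candidates. Therefore the expected number of members of $W$ deleted in the round is at least
$$\frac\delta4\cdot\frac{\delta|H|}{2|E_1|}=\Omega(\delta^2|W|).$$
After $O(\delta^{-2}\log n)$ rounds we have $|W|<\eta|S|$ w.h.p. Each round takes $|P|n^{o(1)}/(\eta\delta)$ time, which gives the stated bound. ∎

Lemma 6 needs room outside the piece. The next lemma handles patterns that leave no such room.

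**Lemma 8.** *There is a constant $\gamma>0$ such that, in $n^{1+o(1)}$ time and w.h.p., we can either list all embeddings of $A$, or partition $A$ into $O(1)$ $3k$-pieces of size at most $(1-\gamma)n$.*

*Proof.* Let $C=\max(C(k),C(2k))$, and put
$$\tau=\gamma n,\qquad\tau_1=(2k+1)\tau,\qquad\tau_0=n/(2C).$$
Choose $\gamma$ so small that $(C+1)\tau_1\le\tau_0$ and $k(C+1)\tau_1<n/2$. We may assume that $|A|>n-\tau$.

Compute the lists of Lemma 3 in $A$, with parameters $2k$ and $\tau_0$, at all nodes of the $\tau/(2k+1)$-net. If a listed piece has at least $\tau$ nodes, then it and the components of its complement form the required partition. Otherwise $A$ has no $2k$-piece with size in $[\tau,\tau_0]$.

For the rest of the proof, suppose that an embedding $h$ exists. If any bound derived below fails during the computation, we return the empty list.

*Step 1: atoms.* Call a $k$-piece *small* if it has at most $\tau_0$ nodes. The preimage under $h$ of a small piece of $\Gamma$ has at most $2k$ components, each a $2k$-piece. So every small piece has fewer than $\tau_1$ nodes.

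Let $\mathcal M$ be the family of inclusion-maximal small pieces of $\Gamma$. It covers $\Gamma$, because $k\ge8$. The pieces listed by Lemma 3 with parameters $k$ and $\tau'\le\tau_1$ are small. Hence every member of $\mathcal M$ of size at most $\tau'$ occurs in the list of each of its nodes. In particular, each node lies in at most $C$ members.

We compute $\mathcal M$ by taking these lists at a $\tau'/(2k+2)$-net, for $\tau'=\tau_1,\tau_1/2,\dots$. We process the listed pieces by decreasing size, and compare each with the at most $C$ accepted pieces through one of its nodes. The maximal small pieces of $A$ are found in the same way.

Cut every wire that leaves a member of $\mathcal M$, and call the resulting components *atoms*. Any other member that meets $M\in\mathcal M$ contains a border node of $M$. So $M$ consists of $O(1)$ atoms, and every atom is a $c$-piece for a constant $c$.

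*Step 2: the atoms as seen from $A$.* Call $M\in\mathcal M$ *affected* if it contains a node outside $h(A)$ or the image of a border node of $A$. An affected member without such an image is a component of $\Gamma\setminus h(A)$. So there are at most $k(C+1)$ affected members.

Let $X$ be a component of $h^{-1}(M)$ for an affected $M$. It is a $2k$-piece smaller than $\tau$, and it contains a border node $x$ of $A$. The list at $x$ with parameters $2k$ and $\tau$ has a piece $X'\supseteq X$ with $\lambda(X')\le\lambda(X)$. Since $h(X)$ is a component of $M\cap h(X')$, submodularity gives $\lambda(M\cup h(X'))\le\lambda(M)$. This union is small, so maximality forces $X'=X$.

Thus the family $\mathcal X$ of all these components is a subfamily of a known list of constant size, and we try every subfamily. The unaffected members are exactly the images of the maximal small pieces of $A$ that lie in no set of $\mathcal X$. For the right choice, we therefore know which wires of $A$ are cut.

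Call a component of $A$ after these cuts *inner* if it has no border node of $A$. Each inner component maps onto an atom. All other atoms lie in affected members, so there are $O(1)$ of them and they cover fewer than $n/2$ nodes. In particular, an inner component exists.

*Step 3: isomorphism.* For each boundary slot $a$ of an atom, run a breadth-first search of the atom from $a$, with a fixed order of letters. This gives a code of the atom rooted at $a$, and a numbering $\nu_1(a),\nu_2(a),\dots$ of its boundary slots.

Define a closed automaton $\Gamma'$ on the pairs $(a,i)$ with $1\le i\le c$. The label of $(a,i)$ consists of $i$ and the code at $a$. The letters act as follows.

- $s_1$ increases $i$ cyclically.
- $s_2$ replaces $a$ by the other slot of its wire.
- $s_3$ swaps $(a,i)$ and $(a',i')$ if $\nu_i(a)=a'$ and $\nu_{i'}(a')=a$, and fixes all other pairs.
- $s_4$ is the identity.

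The inner components of $A$ determine a copy $A'$ of $\Gamma'$, apart from $O(1)$ nodes and their wires. We try all ways of supplying these nodes and wires, make the supplied nodes wildcards, and apply Lemma 5. For the right choices, $h$ induces one of the listed isomorphisms.

Each listed isomorphism defines a map on the inner components that respects all wires within and between them. We try to extend it to the other nodes of $A$ by following and checking their wires. We do so only if the number of these nodes is at most the total size of the atoms that receive wildcards, as is the case for $h$.

An isomorphism is determined by one pair of nodes, so each atom receives a wildcard under only $O(1)$ isomorphisms. All extensions together therefore take $n^{1+o(1)}$ time. Finally, the region test selects the embeddings among the homomorphisms found. ∎

The algorithm is shown in Fig. 1. Lemmas 1 and 5–8 give the following theorem.

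**Theorem 1.** *Fix $p\ge0$ and $\varepsilon>0$. Let $g$ be a regular restricted ordered graph pattern with at most $p$ ports, let $G$ be an ordered graph, and let $m$ be their total size. A randomized algorithm decides in $O(m^{1+\varepsilon})$ time whether $g$ matches $G$. It never reports a false match, and it misses an existing match with probability at most $1/m$.*

*Proof.* Let $S$ be the set of candidates $v$ for which $h_v$ passes the region test and satisfies conditions (a) and (b) of Lemma 1. These conditions depend only on the images of the free slots, so Lemma 2 gives $S$ in $n^{1+o(1)}$ time. By Lemma 1, $g$ matches $G$ exactly when $S$ contains a true candidate. We check any match directly, in linear time, before reporting it.

If $A$ is closed, or if Lemma 8 lists the embeddings of $A$, we are done. Otherwise let $\mathcal B$ be the partition given by Lemma 8.

*Covering $A$.* Apply Lemma 6 to each $B\in\mathcal B$. If it lists the embeddings of $B$, keep $B$ as a *listed* piece. The other members are partitioned into $c$-pieces of size at most $\tau=\max_{B\in\mathcal B}|B|/t$, for a constant $c$. If there are such members, let $\mathcal B'$ consist of the at most $k$ sets
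$$\mathrm{env}(x,c^*,c^*\tau),\qquad x\text{ a border node of }A.$$
By Lemma 3, a piece of these partitions that lies in no member of $\mathcal B'$ is buffered. Keep all such pieces, and repeat with $\mathcal B'$ in place of $\mathcal B$.

Each phase divides the sizes by $\Omega(t)$, and Lemma 6 lists the embeddings of any piece of size at most $t^3$. So there are at most $\lceil8/\varepsilon\rceil$ phases, and all bounds on $\lambda$ remain constant. We obtain a cover of $A$ by $K=O(t^2)$ pieces, each listed or buffered. The cover does not depend on the random choices.

*Consistency.* Mark each wire of $A$ that leaves a piece of the cover, together with its two ends. Delete $v$ from $S$ unless the following conditions hold.

1. The map $h_v$ respects all marked wires.
2. For each piece $P$ of the cover, $h^P_v$ agrees with $h_v$ on the marked nodes of $P$.
3. For each listed piece $P$, the map $h^P_v$ is one of the listed embeddings.

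This takes $n^{1+o(1)}t^4$ time and deletes no true candidate.

Suppose that a remaining $v$ is wrong on no buffered piece. After the marked wires are removed, each component of $A$ lies in some piece $P$ of the cover. Map that component by $h^P_v$. By conditions 1–3, these maps combine into a homomorphism that agrees with $h_v$ at some node, and hence everywhere. It passes the region test, so $v$ is true. Thus every remaining candidate that is not true is wrong on some buffered piece.

*Elimination.* Let $s=|S|$. Apply Lemma 7 to every buffered piece with $\eta=1/(4K)$. Afterwards at most $s/4$ members of $S$ are not true. If more than $s/2$ candidates remain, then at least half of them are true, and checking $O(\log n)$ random ones directly finds a match w.h.p. Otherwise $S$ has been halved without losing a true candidate. After $\lceil\log n\rceil+1$ repetitions, we have w.h.p. either found a match or emptied $S$.

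Elimination dominates the running time. It takes
$$n^{1+o(1)}\,t^3K^2=n^{1+o(1)}\,t^7=n^{1+7\varepsilon/8+o(1)}$$
time. Since $n=O(m\log m)$, this is $O(m^{1+\varepsilon})$. Only polynomially many events are required to hold w.h.p., so a union bound gives the error probability. ∎

```
Algorithm FastMatching(g: regular restricted pattern, G: ordered graph);
begin
  Construct A, Γ and the hops;
  S := the candidates that pass the region test, (a) and (b);
  if Lemma 5 or Lemma 8 lists all embeddings of A then
    return true if one of them belongs to S and is verified, else false;
  Cover A by K listed or buffered pieces (Lemma 6);
  Delete from S the candidates that fail conditions 1-3;
  repeat ⌈log n⌉ + 1 times begin
    foreach buffered piece P do apply Lemma 7 to P, S and 1/(4K);
    if one of O(log n) random members of S gives a match then return true
  end;
  return false
end.
```

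**Fig. 1.** Algorithm FastMatching.

## 4 Conclusion and Future Work

We have shown that the membership problem for regular restricted ordered graph patterns with a fixed number of ports is solvable in randomized $O(n^{1+\varepsilon})$ time for every $\varepsilon>0$. For this class, the exponent of [8] drops from three to arbitrarily close to one, with no assumption on the shape of the pattern or the graph.

The result has three limitations. First, the constants grow extremely fast with $p$ and $1/\varepsilon$, so the algorithm is not practical and gives no useful bound when the number of ports grows with the input. Second, repeated variable labels are not covered, since they require comparing substituted graphs that change with the position of the pattern. Third, Lemma 7 uses randomness and finds one match rather than all matches. It remains open whether an almost linear time algorithm can remove these limitations.

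## References

1. L. Babai, G. Cooperman, L. Finkelstein, and Á. Seress. Nearly linear time algorithms for permutation groups with a small base. In *ISSAC 1991*.
2. I. Benjamini, H. Duminil-Copin, G. Kozma, and A. Yadin. Disorder, entropy and harmonic functions. *Ann. Probab.*, 43(5), 2015.
3. G. Bodwin, B. Haeupler, and M. Parter. Fault-tolerant spanners against bounded-degree edge failures: Linearly more faulty, almost for free. In *SODA 2024*.
4. A. Brodnik, A. Malnič, and R. Požar. The simultaneous conjugacy problem in the symmetric group. *Math. Comp.*, 90, 2021. arXiv:1907.07889.
5. R. Cole, R. Hariharan, and P. Indyk. Tree pattern matching and subset matching in deterministic $O(n\log^3 n)$-time. In *SODA 1999*.
6. M. Cygan, F. V. Fomin, Ł. Kowalik, D. Lokshtanov, D. Marx, M. Pilipczuk, M. Pilipczuk, and S. Saurabh. *Parameterized Algorithms*. Springer, 2015.
7. G. Damiand, C. Solnon, C. de la Higuera, J.-C. Janodet, and É. Samuel. Polynomial algorithms for subisomorphism of nD open combinatorial maps. *Comput. Vis. Image Underst.*, 115(7), 2011.
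8. T. Hino, Y. Suzuki, T. Uchida, and Y. Itokawa. Polynomial time pattern matching algorithm for ordered graph patterns. In *ILP 2012*.
9. T. Hino, Y. Suzuki, T. Uchida, and T. Miyahara. Ordered graph patterns which are polynomial time inductively inferable from positive data. In *28th Annual Conference of the Japanese Society for Artificial Intelligence*, 2014.
10. X. Jiang and H. Bunke. On the coding of ordered graphs. *Computing*, 61(1):23–38, 1998.
11. K. Kawarabayashi, B. Mohar, R. Nedela, and P. Zeman. Automorphism groups of maps in linear time. arXiv:2008.01616, 2020.
12. D. Marx. Parameterized graph separation problems. *Theor. Comput. Sci.*, 351(3), 2006.
13. D. Pritchard and R. Thurimella. Fast computation of small cuts via cycle space sampling. *ACM Trans. Algorithms*, 7(4), 2011.
14. E. Rozenman and S. Vadhan. Derandomized squaring of graphs. In *RANDOM 2005*.
15. J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 12(4), 2012.
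16. U. Vishkin. Optimal parallel pattern matching in strings. *Inform. Control*, 67, 1985.
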